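# The Critical Population Size of Simulated Evolution on Random Knapsack Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold for premature convergence is determined for François's simulated evolution algorithm, with mutations of at most $R$ bits, on random 0–1 knapsack problems. The model has $\ell$ independent items with a positive Lipschitz density, a fixed number $m$ of constraints, and random capacities for which all constraints are binding in the linear relaxation. Fix $R\ge 2m+5$. With high probability, the vanishing-noise stationary law concentrates on the optimum exactly when the population reaches a critical size asymptotic to $6m\ln\ell/(\pi^2R)$. The proof counts the solutions that cannot be improved by changing at most $\kappa m\ln \ell$ bits. There are $\ell^{m\Sigma(\kappa)+o(1)}$ of them, for an explicit function $\Sigma$ that does not depend on the item distribution, and only the optimum remains if $\kappa>6/\pi^2$. At any fixed fraction of the critical size, such solutions form exactly the support of the limiting law. For populations large enough to retain their best member, the same constant gives the logarithmic asymptotics of the search time from the worst initial population, even when the noise does not vanish.

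## 1. Introduction

A random search method is useful only if its parameters can be set so that it does not settle on a wrong solution. For evolutionary algorithms this failure is called *premature convergence*, and the population size is meant to prevent it. François [8] introduced algorithms simple enough for the question to be posed exactly. The version studied here proceeds as follows.

- Solutions are strings of $\ell$ bits, and a population holds $n$ of them.
- At each generation, every individual either mutates, with probability $\exp(-1/\epsilon)$, or becomes a copy of the best member.
- A mutant changes at most $R$ bits and must land outside the current population.

When mutants are drawn from the whole space, two individuals suffice for concentration on the optimum as $\epsilon\to0$ [8], but the sampling is then blind. That paper left solution-dependent sampling aside, reported experiments on knapsack problems, and noted that $\epsilon$ does not vanish in practice.

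With local mutations, the population size matters. Cerf [3, 4] proved that genetic algorithms have a critical population size and bounded it from above. François [9, 10] gave sufficient sizes for simulated evolution on a graph and identified its critical height for large populations. These results involve geometric constants of the landscape. We know of no evaluation of the critical size for a standard random model of an NP-hard problem.

We carry out this evaluation for random knapsack problems with a fixed number $m$ of binding constraints, under the assumptions of Section 2. For fixed $R\geq 2m+5$, the critical size is asymptotic to $6m\ln\ell/(\pi^2R)$. At any fixed fraction of that size, we identify and count the solutions on which the algorithm settles. Behind this lies a result on local search in general: the smallest radius at which every local optimum is global is $(6/\pi^2+o(1))\,m\ln\ell$.

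Random knapsack problems have an integrality gap $O(\ln^2\ell/\ell)$, and specialized algorithms solve them in polynomial time [1, 2, 5, 6, 12, 14]. Evolutionary algorithms that imitate dynamic programming have pseudopolynomial guarantees [17]. From the former works we borrow the decomposition of the gap, the enumeration of cheap sets, and the repair of slack by cheap items. The new difficulty is that *every* solution has to be controlled, however atypical. We handle it with convex duality, a covering estimate for arbitrary families of subset sums, and an integral inequality.

## 2. The Markov chain and its random landscape

Let $E=\{0,1\}^\ell$, with Hamming distance $d$. Let $f$ be a one-to-one cost function with minimal point $a^*$. Fix $R\ge1$ and let $2\le n\le \ell/2$. For $x\in E^n$, we write $[x]$ for the set of its members and $x_*$ for the best one. The uniform population $(a,\dots,a)$ is denoted by $(a)$.

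**Algorithm 1.**

1. Mark each index $i\le n$ independently with probability $p_{\rm mut}=\exp(-1/\epsilon)$.
2. If $i$ is marked, draw $y_i$ uniformly from $\{a\notin[x]: d(a,x_i)\le R\}$.
3. If $i$ is unmarked, set $y_i=x_*$.
4. Replace $x$ by $y$.

The cost of a possible transition is its number of marked indices. Let $V(a,a')$ be the least total cost of a path from $(a)$ to $(a')$. The *virtual energy* $W(a)$ is the least sum of $V$ over the edges of an $a$-graph, that is, a spanning tree of $E$ directed toward $a$. Let $\mathcal W^*$ be the set of minimizers of $W$. The chain has a unique stationary law. As $\epsilon\to0$, it converges to a law with support $\{(a):a\in\mathcal W^*\}$ [8, 11].

Define
$$e(a)=\min\{d(a,a'):f(a')<f(a)\},\qquad \mathcal L_k=\{a:e(a)>k\},\qquad H=\max_{a\ne a^*}e(a),$$
with $e(a^*)=\infty$. Thus $\mathcal L_k$ is the set of local optima for radius $k$.

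Now fix $m\geq 1$. Item $i$ has a weight vector $w_i\in[0,1]^m$ and a profit $p_i\in[0,1]$. We make two assumptions.

- The pairs $(w_i,p_i)$ are independent, with a fixed density $g$ that is positive and Lipschitz on $[0,1]^{m+1}$.
- The capacity vector $b$ is independent of the items, and $b/\ell$ has a fixed bounded density on $(0,\infty)^m$.

A solution $a$ is feasible if $\sum a_iw_i\le b$, and its cost is then $f(a)=-\sum a_ip_i$. Otherwise, $f(a)$ is the sum of the coordinates of $\sum a_iw_i$. Almost surely, $f$ is one-to-one.

Let $\mathcal B$ be the event that all $m$ constraints are binding at the optimum of the relaxation to $[0,1]^\ell$. A statement holds *with high probability* (w.h.p.) if the probability that $\mathcal B$ occurs and the statement fails tends to zero as $\ell\to\infty$. For $m=1$, the event $\mathcal B$ only says that the items do not all fit. In general, the law of large numbers for the dual program (see [16]) gives $\mathrm P(\mathcal B)\to1$ when $b/\ell$ takes its values in the open set $\{\mathrm E[w_11_{p_1>\lambda\cdot w_1}]:\lambda\in(0,\infty)^m\}$.

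Set $N=m\ln\ell$ and $\kappa_c=6/\pi^2$. For $\gamma\ge0$, let $\tau(\gamma)$ be the positive root of
$$\Lambda(\gamma,\tau):=\int_0^\infty\ln\left[(1+e^{-\gamma-y})^{-\tau}+(1+e^{-\gamma+y})^{-\tau}\right]dy=0, \tag{2.1}$$
and define
$$\Sigma(\kappa)=\max_{\gamma\ge0}\ \tau(\gamma)(1-\gamma\kappa)-1,\qquad \kappa>0. \tag{2.2}$$
Lemma 3.1 shows that $\Sigma(\kappa)>0$ exactly when $\kappa<\kappa_c$.

**Theorem 2.1. (Local optima).** *Let $k/N\to\kappa\in(0,\infty)$. Then, w.h.p.,*
$$|\mathcal L_k|=\ell^{\,m\Sigma(\kappa)+o(1)}.$$
*If $\kappa>\kappa_c$, then $\mathcal L_k=\{a^*\}$ w.h.p. In particular, $H=(\kappa_c+o(1))N$.*

**Theorem 2.2. (Critical population size).** *Fix $R\ge2m+5$. W.h.p., for all $2\le n\le\ell/2$,*
$$\mathcal W^*=\{a^*\}\quad\Longleftrightarrow\quad n\ \ge\ 1+\lceil H/R\rceil=(1+o(1))\frac{6m\ln\ell}{\pi^2R}.$$
*If $nR/N\to\kappa\in(0,\infty)$, then w.h.p. $\mathcal W^*=\mathcal L_{(n-1)R}$, a set of $\ell^{m\Sigma(\kappa)+o(1)}$ solutions. The implication from right to left holds for every $R\geq1$.*

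**Theorem 2.3. (Nonvanishing noise).** *Fix $R\geq1$ and $\eta>0$. Let $\epsilon=\epsilon(\ell)\in(0,1/2]$ and*
$$\Theta=\kappa_cN\left(\ln\ell+\frac1{R\epsilon}\right).$$
*Assume $(1+\eta)\epsilon\Theta\le n\le\ell/2$. W.h.p., the mean time until $a^*$ appears, maximized over initial populations, is $\exp((1+o(1))\Theta)$. Moreover, the stationary probability that the population contains $a^*$ tends to one.*

## 3. The statistical mechanics of the local optima

We write $\psi(y)=1/(1+e^y)$ for the Fermi–Dirac function. As in the theory of partitions into distinct parts [7], the relevant integrals are
$$\int_0^\infty \ln(1+e^{-y})\,dy=\int_0^\infty y\psi(y)\,dy=\frac{\pi^2}{12},\qquad\int_0^\infty2\psi(1-\psi)\,dy=1. \tag{3.1}$$
The binary entropy of $\psi(y)$ is the sum of the first two integrands, so its integral is $\pi^2/6$.

**Lemma 3.1.** *The root $\tau(\gamma)$ is unique and at least $1$. The function $\Sigma$ is continuous, positive on $(0,\kappa_c)$, and zero on $[\kappa_c,\infty)$.*

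*Proof.* The function $\Lambda$ is smooth and increases in $\gamma$. In $\tau$, it decreases strictly from $+\infty$ to $-\infty$. Since $\Lambda(0,1)=0$, the root is unique, continuous in $\gamma$, and at least $1$. Hence $\Sigma$ is finite, nonnegative, and convex, and so it is continuous.

By (3.1), the partial derivatives of $\Lambda$ at $(0,1)$ are $1$ and $-\pi^2/6$. Thus $\tau'(0)=\kappa_c$, which gives $\Sigma(\kappa)>0$ for $\kappa<\kappa_c$.

Next take $\tau=\tau(\gamma)$. Apply $\ln z\le z-1$ in (2.1), and then substitute $z=\psi(-y)$:
$$0\le\int_{\mathbb R}\left(\psi(-y)^\tau-1_{y>\gamma}\right)dy=\gamma-\int_0^1\frac{1-z^{\tau-1}}{1-z}\,dz=\gamma-\sum_{j\ge1}\frac{\tau-1}{j(j+\tau-1)}.$$
Since $j+\tau-1\le j\tau$, the sum is at least $(1-1/\tau)/\kappa_c$. Therefore $\tau(\gamma)(1-\gamma\kappa_c)\le1$. ■

### Coordinates around the relaxation

Almost surely on $\mathcal B$, the relaxed optimum has exactly $m$ fractional coordinates, forming a vector $\xi\in(0,1)^m$. Let $A$ be the matrix whose columns are the weights of these items. The dual solution $\lambda\in(0,\infty)^m$ is determined by requiring that $r_i=p_i-\lambda\cdot w_i$ vanish on them. Complementary slackness gives
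$$b=\sum_iw_i1_{r_i>0}+A\xi. \tag{3.2}$$

Sum over the $\binom\ell m$ choices of the fractional items, and change variables from $b$ to $\xi$. The density of $b$ is $O(\ell^{-m})$ and $|\det A|\le m!$. Hence any event $\mathcal E$ that is invariant under permutations of the items satisfies
$$\mathrm P(\mathcal B\cap\mathcal E)\le C\,\mathrm P'(\lambda>0,\ \mathcal E).$$
Under $\mathrm P'$, the items are independent with density $g$, the first $m$ determine $A$ and $\lambda$, the vector $\xi$ is independent and uniform, and (3.2) defines $b$.

By dominated convergence, it suffices to work under $\mathrm P'$ with the first $m$ items fixed in general position and $\lambda>0$. We do so from now on. Constants may depend on these items. Terms $o(N)$ are meant in probability, uniformly over the sets under consideration. For vectors, $|\cdot|$ is the maximum norm.

Identify a solution with the set $S$ of coordinates at which it differs from $(1_{r_i>0})_i$. Put $v_i=-w_i$ if $r_i>0$, and $v_i=w_i$ otherwise. For $i>m$, the pair $(|r_i|,v_i)$ has density
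$$h(t,v)=g(v,\lambda\cdot v-t)+g(-v,t-\lambda\cdot v),$$
where $g$ is extended by zero. The function $h$ is bounded, and
$$\int|h(t,v)-h(0,v)|\,dv=O(t). \tag{3.3}$$
Write $h(0,\cdot)=\rho\nu$, where $\nu$ is a probability density. It is even, and it is bounded below on its support $P\cup-P$, where $P=\{w\in[0,1]^m:\lambda\cdot w\le1\}$.

Set $\delta=N/(\rho\ell)$ and $u_i=|r_i|/\delta$, so that $\delta^m=e^{-N+o(N)}$. Write $u(S)$ and $v(S)$ for sums over $S$. The slack and the scaled gap of $S$ are
$$s(S)=A\xi-v(S),\qquad G(S)=u(S)+\lambda\cdot s(S)/\delta. \tag{3.4}$$
The solution is feasible when $s(S)\ge0$. Its profit is the relaxed optimal value minus $\delta G(S)$.

Given the $u_i$, the $v_i$ are independent. There is $c_0>0$ such that those with $0<\delta u_i\le c_0$ have conditional densities that are uniformly bounded above, and bounded below on two fixed opposite balls.

### Elementary estimates

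If $|\varphi(u,v)|\le Ce^{-cu}$, a computation of the mean and variance gives
$$\frac1N\sum_i\varphi(u_i,v_i)\longrightarrow\int_0^\infty\!\!\int \varphi(u,v)\,\nu(v)\,dv\,du\quad\text{in probability}. \tag{3.5}$$
Chernoff's bound on a geometric grid shows that, w.h.p.,
$$\#\{i:u_i\le t\}\le CNt\quad(t\ge1),\qquad\#\{i:t<u_i\le2t\}\ge Nt/2\quad(1\le t\le c/\delta). \tag{3.6}$$
We work on this event. It yields a constant $C_1\geq 1$ such that, for all $t\ge1$,
$$u(S)\le Nt^2\ \Rightarrow\ |S|\le C_1Nt,\qquad\#\{S:u(S)\le Nt^2\}\le e^{C_1Nt}. \tag{3.7}$$
Indeed, such a set has at most $Nt$ elements with $u_i>t$, and the number of such sets is at most $e^{Nt}\prod_i(1+e^{-u_i/t})$.

Call $S$ *tight* if $s(S)\in[0,N^2\delta]^m$. For fixed $K$ and large $\ell$, every feasible $S$ with $G(S)\le KN$ is tight. For distinct sets with $u(S),u(S')\le KN$, we have
$$\mathrm P(S\text{ tight}\mid\text{items})\le e^{-N+o(N)},\qquad\mathrm P(S,S'\text{ tight}\mid(u_i))\le e^{-2N+o(N)}. \tag{3.8}$$
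The first bound uses only the randomness of $\xi$. For the second, we must also have $|v(S)-v(S')|\le N^2\delta$. This difference has a bounded density, unless the sets differ only among the first $m$ items. In that case it is a fixed nonzero vector.

Define the *core* and the *reservoir* by
$$I=\{i>m:u_i\le N^{0.1}\},\qquad I'=\{i:N^{0.1}<u_i\le2N^{0.1}\}.$$
Both have size of order $N^{1.1}$. The limit (3.5) is unchanged if the sum is restricted to $I$. If $u(S)\le KN$, then $S\setminus I$ consists of $O(N^{0.9})$ items among $O(N^2)$ candidates. It therefore has only $e^{o(N)}$ possible values.

We shall often use the following fact.

**(T)** Consider a product law on the subsets of $I$, with entropy $\mathcal H$, and a fixed number of additive functionals whose increments are $O(N^{0.1})$. For large $N$, at least $\frac12\exp(\mathcal H-N^{2/3})$ sets have all these functionals within $N^{2/3}$ of their means.

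This follows from Chebyshev's inequality, because the functionals and the log-probability have variance $O(N^{1.3})=o(N^{4/3})$.

### Repairing the slack

The next two lemmas are proved in the Appendix.

**Lemma 3.2.** *There is $C_0\geq1$ with the following property. Condition on the $u_i$, and take $M$ items with $0<\delta u_i\le c_0$. Let $Z\subset[-z,z]^m$, with $z\ge1$, be a fixed Borel set of volume at least $\sigma\in(0,1]$. Suppose that, for an integer $j\ge1$,*
$$M\ge C_0\left(z+j(z^m/\sigma)^{1/j}\right).$$
*Then, with probability at least $1-e^{-M/C_0}$, some set $J$ of at most $C_0(z+j)$ of these items has $v(J)\in Z$.*

For $i\in I$, let $\hat v_i$ be $v_i$ rounded to a grid of mesh $N^{-2}$. Then $\hat v(F)-v(F)=o(1)$ for all $F\subset I$. Call $F\subset I$ *balanced* if $|\hat v(F)|\le2N^{2/3}$.

**Lemma 3.3.** *Fix $c,C>0$. Choose at most $e^{CN}$ families of balanced sets, as a function of $(u_i)$ and $(\hat v_i)_{i\in I}$, each with at least $e^{(1+c)N}$ members. W.h.p., every family contains a set $F$ for which some $J\subset I'$ satisfies*
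$$|J|=O(N^{2/3}),\qquad s(F\cup J)\in[0,\delta]^m.$$
*In particular, $F\cup J$ is tight and $G(F\cup J)\le u(F)+N^{0.8}$.*

We first deal with the solutions whose gap is large.

**Lemma 3.4.** *For each $\kappa>0$ there is $K$ such that, w.h.p., every feasible $S$ with $G(S)>KN$ is within distance $\kappa N$ of a feasible $S'$ with $G(S')\le G(S)-1$.*

*Proof.* Suppose first that $\delta G(S)\ge\ell/\sqrt N$. Let $a\in E$ be the corresponding solution. Moving a fraction $\kappa N/(2\ell)$ of the way to the relaxed optimum gains a profit of at least $\kappa\sqrt N/2$.

Maximize the profit over the feasible $y\in[0,1]^\ell$ with $\|y-a\|_1\le\kappa N/2$. The last constraint is linear on the cube, so an optimal vertex has at most $m+1$ fractional coordinates. Rounding them down preserves feasibility and loses at most $m+1$. This gives $S'$.

Otherwise, let $t$ be the power of $2$ with $Nt^2/4<G(S)\le Nt^2$. Then $t\ge\sqrt K$ and $\delta t=O(N^{-1/4})$. Put $\alpha=\kappa/(4C_1t)$, which is at most $1$ for large $K$. Take a vertex of the nonempty polytope
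$$\Big\{y\in[0,1]^S:\ \sum_{i\in S} y_i(1,u_i,v_i)=\alpha\,(|S|,u(S),v(S))\Big\},$$
and round up its at most $m+2$ fractional coordinates. We obtain $T\subset S$ with
$$|T|\le\kappa N/4+m+2,\qquad u(T)\ge\alpha u(S),\qquad s(S\setminus T)=(1-\alpha)s(S)+O(1).$$

Let $D=8C_0C_1$. By (3.6), at least $DNt/4$ items outside $S$ have $Dt<u_i\le2Dt$. Condition on the $u_i$, on $\xi$, and on $(v_i)_{i\in S}$. Apply Lemma 3.2 to these items, with
$$Z=s(S\setminus T)-(1-\alpha)s(S)-[0,\delta]^m,\qquad j=\lceil\zeta N\rceil,$$
where $\zeta>0$ is a small constant. The lemma requires $O(Ne^{1/\zeta})$ items, so it applies once $K$ is large in terms of $\zeta$. It fails with probability at most $e^{-2C_1Nt}$. By (3.7), the sum of these probabilities over $t$ and over all $S$ with $u(S)\le Nt^2$ tends to zero.

On success, $S'=(S\setminus T)\cup J$ is feasible, $|J|\le2C_0\zeta N$, and
$$G(S')\le(1-\alpha)G(S)+4C_0D\zeta Nt+O(1).$$
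We also have $\alpha G(S)\ge\kappa Nt/(16C_1)$. Choosing $\zeta$ small and then $K$ large finishes the proof. ■

### Proof of Theorem 2.1

For $F\subset I$, $\beta,\gamma\ge0$, and $\theta\in\mathbb R^m$, define the local free energy
$$\Phi_F(\beta,\theta,\gamma)=\ln\sum_{F'\subset I}e^{-\beta(u(F')-u(F))-\theta\cdot(v(F')-v(F))-\gamma|F'\triangle F|}.$$
With $y_i=\beta u_i+\theta\cdot v_i$, it equals
$$\sum_{i\in I\setminus F}\ln(1+e^{-\gamma-y_i})+\sum_{i\in F}\ln(1+e^{-\gamma+y_i})\ \ge0.$$
For fixed parameters with $\beta>0$, we have
$$\sum_{F\subset I}e^{-\tau(\gamma)\Phi_F(\beta,\theta,\gamma)}=e^{o(N)}. \tag{3.9}$$
Indeed, the logarithm of the left side is the sum over $i\in I$ of the integrand of (2.1) at $y_i$. That integrand is even and decays exponentially. Since $\nu$ is even too, the limit in (3.5) does not depend on $\theta$. It equals $\Lambda(\gamma,\tau(\gamma))/\beta=0$.

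Fix a small $\eta\in(0,\kappa)$ and put $\kappa'=\kappa-\eta$. An infeasible solution is improved by removing one item. By Lemma 3.4, applied with $\kappa/2$, there is therefore $K\geq1$ such that every $S\in\mathcal L_k$ is tight and has $u(S)\le KN$. Call a tight set with $u(S)\le KN$ *cold* if $u(S)\le(3/\pi^2+\eta)N$, and *warm* otherwise.

*Step 1. The cold sets.* Put $\beta_*=\pi^2/6$. By (3.1) and (3.5),
$$\sum_Se^{-\beta_*u(S)}=e^{N/2+o(N)}.$$
Since $3\beta_*/\pi^2=1/2$, (3.8) and Markov's inequality show that there are at most $e^{\beta_*\eta N+o(N)}$ cold sets.

For fixed $t>0$, writing $\psi_i=\psi(\beta_*u_i)$, we also have
$$\sum_{S,S'}e^{-\beta_*(u(S)+u(S'))+t|S\triangle S'|}=\prod_i(1+e^{-\beta_*u_i})^2\big(1+2\psi_i(1-\psi_i)(e^t-1)\big).$$
This is at most $\exp(N[1+\kappa_c(e^t-1)]+o(N))$. Given the $u_i$, the expected number of cold pairs at distance greater than $k$ is therefore at most
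$$\exp\big(N[2\beta_*\eta+\kappa_c(e^t-1)-t\kappa]+o(N)\big).$$
If $\kappa>\kappa_c$, the bracket is negative when $t$ and then $\eta$ are small. In that case, $\mathcal L_k$ contains at most one cold set w.h.p.

*Step 2. A uniform bound for the warm sets.* For a warm $S$, put $F=S\cap I$ and
$$\Psi_S(\beta,\theta,\gamma)=\ln\sum_{F'\subset I}e^{-\beta(u(F')-u(S))-\theta\cdot v(F')-\gamma|F'\triangle F|}.$$
Tightness gives $v(F)=O(N^{0.9})$, and hence
$$\Psi_S=\Phi_F+\beta u(S\setminus I)-\theta\cdot v(F)\ \ge\ \Phi_F-o(N)|\theta|. \tag{3.10}$$

We claim that there are $c\in(0,1)$ and $C$ such that, w.h.p., for all warm $S$ and all parameters,
$$\Psi_S\ge N(1+c+c\beta+c|\theta|-C\gamma). \tag{3.11}$$
To see this, include each $i\in I$ in $F'$ independently with probability $\psi(\beta_0u_i+\theta_0\cdot v_i)$. For $\theta_0=0$, the entropy and the mean of $u(F')$, divided by $N$, tend to $\pi^2/(6\beta_0)$ and $\pi^2/(12\beta_0^2)$. Take $\beta_0$ slightly below $\beta_*$. The first limit then exceeds $1$, and the second is below $3/\pi^2+\eta$. Both inequalities persist for small $\theta_0$.

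Because $\nu$ is even, the mean of $v(F')/N$ tends to
$$\frac1{\beta_0}\int v\ln(1+e^{-\theta_0\cdot v})\,\nu(v)\,dv=-\frac1{2\beta_0}\int v\,(\theta_0\cdot v)\,\nu(v)\,dv.$$
This is an invertible linear function of $\theta_0$. Choose $2m$ small values of $\theta_0$ that make it point in the $2m$ signed coordinate directions. By (T), for every $\theta$, one of these laws supplies $e^{(1+c)N}$ sets $F'$ with
$$u(F')\le u(S)-cN,\qquad-\theta\cdot v(F')\ge c|\theta|N.$$
By (3.7), they satisfy $|F'\triangle F|\le CN$. This proves (3.11).

*Step 3. A warm local optimum has a dual certificate.* Choose $\alpha\in(0,1)$ with $\alpha C\le\eta/2$, and put
$$\Gamma=\Psi_S+\gamma(\kappa'+\alpha C)N-\beta\alpha cN/2.$$
Combining (3.10) and (3.11) with weights $1-\alpha$ and $\alpha$ gives
$$\Gamma\ge N(\alpha c\beta/2+\alpha c|\theta|/2+\kappa'\gamma).$$
Thus $\Gamma$ attains its minimum, and $\Gamma\ge2N$ outside a fixed compact box $\mathcal K$ of parameters. We claim that, w.h.p., every warm $S\in\mathcal L_k$ satisfies
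$$\Psi_S+\gamma\kappa'N<(1-\alpha c/4)N\quad\text{at some point of }\mathcal K. \tag{3.12}$$

Suppose that (3.12) fails. Combining the opposite inequality with (3.11), using the same weights, gives $\min\Gamma\ge(1+\alpha c/2)N$.

At a minimizer, normalize the summands of $\Psi_S$ to obtain a product law for $F'$. The first-order conditions are
$$\mathrm E\,u(F')\le u(S)-\alpha cN/2,\qquad\mathrm E\,v(F')=0,\qquad\mathrm E|F'\triangle F|\le(\kappa'+\alpha C)N.$$
The first is an equality if $\beta>0$, and the last is an equality if $\gamma>0$. The entropy of this law is therefore $\min\Gamma$. By (T), the family
$$\mathcal F_S=\{F'\text{ balanced}:\ u(F')\le u(S)-\alpha cN/4,\ \ |F'\triangle(S\cap I)|\le(\kappa-\eta/4)N\}$$
has at least $e^{(1+\alpha c/4)N}$ members.

The families $\mathcal F_S$ make sense for all $S$ with $u(S)\le KN$, and they depend only on the $u_i$ and $\hat v_i$. By (3.7), Lemma 3.3 applies at once to all those having this many members. It produces a feasible set $F'\cup J$ with $G(F'\cup J)<G(S)$. Its distance from $S$ is at most $(\kappa-\eta/4)N+o(N)\le k$. Hence $S\notin\mathcal L_k$, which proves the claim.

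*Step 4. Counting the certificates.* By (3.10), we may replace $\Psi_S$ by $\Phi_F$ in (3.12), with error $o(N)$.

Round $\beta$ and $\gamma$ upward to positive points of a fine grid. Raising $\beta$ by $\zeta$ increases $\Phi_F$ by at most $\zeta KN$, and raising $\gamma$ does not increase it. Once $\beta$ is bounded away from zero, each partial derivative in $\theta$ is at most $|F|+\sum_{i\in I}e^{-y_i}=O(N)$ in absolute value. We may therefore round $\theta$ as well.

This gives a fixed finite set of parameters, all with $\beta>0$, such that every warm $S\in\mathcal L_k$ satisfies
$$\Phi_{S\cap I}(\beta,\theta,\gamma)\le(1-\gamma\kappa'-\alpha c/8)N$$
at one of them. Equation (3.9) bounds the number of possible sets $S\cap I$, and $S\setminus I$ contributes a factor $e^{o(N)}$. By (3.8) and $\tau\ge1$, the number of warm sets in $\mathcal L_k$ is w.h.p. at most
$$\exp\big(N[\Sigma(\kappa')-\alpha c/8]+o(N)\big).$$
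Adding the cold sets and letting $\eta\to0$ proves the upper bound.

If $\kappa>\kappa_c$, take $\eta$ small enough that $\Sigma(\kappa')=0$. Then $\mathcal L_k$ has no warm member and at most one cold member. Since it contains $a^*$, it equals $\{a^*\}$.

*Step 5. The lower bound.* Only $\kappa<\kappa_c$ needs a proof. Let $\gamma$ attain the maximum in (2.2), and write $\tau=\tau(\gamma)$. Put $z=1-\gamma\kappa-\eta$, with $\eta$ small enough that $\tau z>1$.

Consider the product law on the subsets of $I$ proportional to $\exp(-\tau\Phi_F(\beta,0,\gamma))$. Its inclusion probabilities are an exponentially decaying function of $\beta u_i$. By (3.5), the mean of $\Phi_F/N$ tends to a positive constant divided by $\beta$. Choose $\beta$ so that this limit is $z$.

By (3.9), the entropy of the law is $\tau zN+o(N)$. The mean of $u(F)$ is $O(N)$. By (3.3) and the evenness of $\nu$, the mean of $v(F)$ is $O(\sqrt N)$ in probability. For a large $K$ and a small $\zeta>0$, let
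$$\mathcal T=\{F\subset I:\ \Phi_F(\beta,0,\gamma)\le(z+\zeta)N,\ \ u(F)\le KN\}.$$
This family depends only on the $u_i$. By (3.9), it has at most $e^{\tau(z+\zeta)N+o(N)}$ members. By (T), at least $e^{\tau zN-o(N)}$ of them are balanced.

Split the balanced members into disjoint families of size $\lceil e^{(1+\zeta)N}\rceil$, discarding any remainder. Lemma 3.3 gives at least
$$\exp\big(N[\tau z-1-\zeta]-o(N)\big) \tag{3.13}$$
distinct tight sets $F\cup J$.

If one of these is not in $\mathcal L_k$, there is another tight set $S'$ within distance $k$ of it, with $u(S')\le u(F)+N^{0.8}$. For a given $F\in\mathcal T$, the definition of $\Phi_F$ bounds the number of candidate pairs $(J,S')$ by
$$e^{\Phi_F+\gamma k+o(N)}\le e^{(1-\eta+\zeta)N+o(N)}.$$
The candidates depend only on the $u_i$. By the second bound in (3.8), the number of our sets that lie outside $\mathcal L_k$ is w.h.p. at most
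$$\exp\big(N[\tau z-1-\eta+(\tau+1)\zeta]+o(N)\big).$$
This is negligible compared with (3.13) when $(\tau+2)\zeta<\eta$. Since $\tau z-1=\Sigma(\kappa)-\tau\eta$, letting $\zeta$ and then $\eta$ tend to zero completes the proof. ■

## 4. The concentration of the algorithm

The existence of local optima does not imply premature convergence, because their virtual energies could exceed $W(a^*)$. The next lemma rules this out. It shows that, after one bad move, the search can descend to any good solution.

We use the Steinitz lemma in the form of [13]: for any norm on $\mathbb R^m$, vectors of norm at most $1$ with zero sum can be ordered so that all partial sums have norm at most $m$.

**Lemma 4.1.** *Fix $K$. W.h.p., any distinct feasible $S,S'$ with $G(S),G(S')\le KN$ are joined by a path $S=S_0,S_1,\dots,S_r=S'$ of feasible solutions such that each step changes between $1$ and $2m+5$ bits and $G(S_1)>\dots>G(S_r)$.*

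*Proof.* Use the norm whose unit ball is the convex hull of $P\cup-P$. The vectors $v_i$ with $i\in S\cup S'$ have norm at most $1+o(1)$, and both $s(S)$ and $s(S')$ are $o(1)$. Let $q=|S\triangle S'|$, which is $O(N)$.

Apply the Steinitz lemma to the $q$ changes of slack, after subtracting their average. We obtain a path of single flips $S=T_0,\dots,T_q=S'$ on which all slacks have norm at most $m+o(1)$.

The set $P$ is convex and contains $0$. Hence any vector of norm at most $m+1$ is a sum of at most $m+2$ points of $P\cup-P$.

Consider the items with $N^{3m+2}<u_i\le2N^{3m+2}$. None belongs to $S\cup S'$, and there are at least $N^{3m+3}/2$ of them. Given the $u_i$, each has probability at least $cN^{-3m}$ of having $v_i$ within $N^{-3}/2$ of a prescribed point of $P\cup-P$. Chernoff's bound on a net shows that, w.h.p., every point of $P\cup-P$ is within $N^{-3}$ of $m+2$ of these vectors.

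We can therefore find sets $A_j$, each made of at most $m+2$ such items, with
$$s(T_j\cup A_j)=(q+1-j)N^{-2}(1,\dots,1)+O(N^{-3}),\qquad0\le j\le q.$$
These solutions are feasible, and $\delta u(T_j\cup A_j)=O(N^{-3})$. By (3.4), their gaps decrease strictly and exceed both $G(S)$ and $G(S')$. The path $S,\ T_0\cup A_0,\dots,T_q\cup A_q,\ S'$ has the required properties. ■

*Proof of Theorem 2.2.* The following bounds on communication costs adapt those of [9, 10]. Put
$$\chi(a)=\min(n,\lceil e(a)/R\rceil).$$
Starting from $(a)$, the best member remains $a$ until all indices are marked at once or some individual reaches a better point. Hence $V(a,a')\ge\chi(a)$ for all $a'\ne a$, and
$$W(a)\ge\sum_{a'\in E}\chi(a')-\chi(a). \tag{4.1}$$

There are also three upper bounds.

- If $1\le d(a,a')\le R$, then $V(a,a')\le n$, by moving all individuals together.
- If in addition $f(a')<f(a)$, then $V(a,a')=1$.
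- If $a'$ is a nearest better point to $a$, then $V(a,a')\le\lceil e(a)/R\rceil$, by moving one individual along a geodesic.

Let $k=(n-1)R$. Then $\chi(a)=n$ exactly when $a\in\mathcal L_k$. Call an edge $a\to a'$ *minimal* if $V(a,a')=\chi(a)$. Following nearest better points leads from any solution to $\mathcal L_k$ along minimal edges.

If $k\ge H$, these edges form an $a^*$-graph. Equality then holds in (4.1) at $a^*$, while the right side is strictly larger at every other point. Thus $\mathcal W^*=\{a^*\}$, for any $R$.

Now let $R\ge2m+5$ and $k<H$. Choose $a\neq a^*$ with $e(a)=H$, so that $\chi(a)=n$. By Theorem 2.1 and Lemma 3.4, both $a$ and $a^*$ have gap at most $KN$, for a fixed $K$. Take the path from $a^*$ to $a$ given by Lemma 4.1. Its first edge costs at most $n$, and the others cost $1$.

In an optimal $a^*$-graph, delete the edges leaving $a$ and the intermediate points of this path, and insert the path. The result is an $a$-graph of no greater cost. Hence $W(a)\le W(a^*)$, and $\mathcal W^*\ne\{a^*\}$.

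Finally, let $nR/N\to\kappa\in(0,\infty)$. By Lemma 3.4, all members of $\mathcal L_k$ have gap at most $KN$. Lemma 4.1 joins any two of them by minimal edges. Every $a\in\mathcal L_k$ can therefore be reached from all of $E$ along minimal edges, so it has an $a$-graph made of such edges. By (4.1), $\mathcal W^*=\mathcal L_k$. Theorem 2.1 gives its size. ■

*Proof of Theorem 2.3.* Call a generation a *loss* if all indices are marked. This has probability $p_{\rm mut}^n\le e^{-(1+\eta)\Theta}$. At other generations, the best cost does not increase.

Take $K$ from Lemma 3.4 with $\kappa=1/2<\kappa_c$. W.h.p., we can assign to each $a\ne a^*$ a successor within distance $H$, as follows.

- If $a$ is infeasible, remove its item of greatest total weight. All capacities exceed $1$ w.h.p., so $f$ decreases by at least $1/\ell$.
- If $a$ is feasible and $G>KN$, use Lemma 3.4. Note that $G\le\ell/\delta$.
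- Otherwise, take a nearest better point. By (3.7), there are only $\ell^{O(1)}$ such $a$.

Any sequence in which each term is at least as good as the successor of the previous one reaches $a^*$ in $\ell^{O(1)}$ steps.

Join the current best member to its successor by a geodesic of $r\le\lceil H/R\rceil$ mutations. An individual at the most advanced occupied point of this geodesic moves to the next point with probability at least $p_{\rm mut}\ell^{-R}$. The successor therefore appears within $r$ generations with probability at least
$$(p_{\rm mut}\ell^{-R})^{\lceil H/R\rceil}=e^{-(1+o(1))\Theta}.$$
Over $e^{(1+o(1))\Theta}$ generations, the probability of a loss tends to zero. From any population, $a^*$ thus appears within such a time with probability at least $1/2$. The Markov property gives the upper bound on the mean.

The point $a^*$ can disappear only at a loss. The stationary probability of its absence is therefore at most $p_{\rm mut}^ne^{(1+o(1))\Theta}$, which tends to zero.

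For the lower bound, start from $(a)$ with $e(a)=H$. By (3.7), there are $e^{O(N)}$ better points, all at distances between $H$ and $O(N)$. Before any loss, the first of them to appear must be reached from $a$ by $j\ge H/R$ consecutive mutations of one individual.

Since $n\le\ell/2$, excluding the population at most doubles the probability of each mutation. Without the exclusion, the walk is invariant under permutations of the coordinates. At any time, it then occupies a given point at distance $d$ with probability at most $\binom\ell d^{-1}$. Hence $a^*$ appears by generation $t$ with probability at most
$$t\Big[p_{\rm mut}^n+ne^{O(N)}\binom\ell H^{-1}\sum_{j\ge H/R}(2p_{\rm mut})^j\Big]\le t\,e^{-(1-o(1))\Theta}.$$
The lower bound follows. ■

### Comments

When $\epsilon\ln\ell\to0$, the population required in Theorem 2.3 is within a factor $1+\eta+o(1)$ of the size in Theorem 2.2. At fixed $\epsilon$, a population of order $\ln^2\ell$ suffices.

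## 5. Conclusion

On the random knapsack problems considered here, premature convergence has a sharp threshold. For fixed $R\geq 2m+5$, it is located at $nR\sim(6/\pi^2)\,m\ln\ell$. Below the threshold, the function $\Sigma$ counts the solutions that share the virtual energy of the optimum. Neither the threshold nor $\Sigma$ depends on the densities of the items and capacities.

Some questions remain open. For $R<2m+5$, we have proved only that this population size is sufficient. Below the threshold, we have found the support of the limiting law but not its weights. The lower bound on the search time concerns the worst initial population, and we do not know whether it holds from a uniformly random one. Finally, the proofs use the randomness of the capacities and do not cover a prescribed capacity vector.

## Appendix

Both proofs follow the volume of a union of random translates, an idea used for subset sums by Lueker [15].

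*Proof of Lemma 3.2.* Pair the vectors. The sum of a pair has a density bounded below on a fixed cube centered at $0$. Its law is therefore a mixture in which the uniform law on that cube has a fixed positive weight. Except with probability $e^{-cM}$, we obtain at least $cM$ independent uniform vectors in this way. After rescaling and changing the constants, we may assume that all the vectors are uniform on $[-1,1]^m$.

Some unit cube contains a part $Z_0$ of $Z$ with volume $\sigma_0\ge c\sigma/z^m$. Put $q=\lceil\sigma_0^{-1/j}\rceil$. We examine the vectors one at a time, in three phases.

The first phase has $j$ stages. Suppose that $Z_i$ lies in a unit cube and has volume $\sigma_i$. Form a union $U$ of translates $Z_i-v$, using fresh vectors, until its volume reaches $\min(3^mq\sigma_i,1/2)$. Before that time, a new translate has expected overlap with $U$ at most
$$\sigma_i\operatorname{vol}(U)/2^m\le\sigma_i/4.$$
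With probability at least $1/2$, it therefore adds a volume of at least $\sigma_i/2$. At most $2\cdot3^mq$ such successes are needed.

The union lies in a cube of side $3$. Let $Z_{i+1}$ be its largest part in one of the $3^m$ unit subcubes. After $j$ stages, $Z_j$ has volume at least $3^{-m}/2$ and lies at distance $O(z+j)$ from the origin. Each of its points is a point of $Z$ minus a sum of $j$ distinct vectors.

In the second phase, we translate $Z_j$ until the center $y$ of its cube satisfies $|y|\le1/2$. With probability $8^{-m}$, a fresh vector has the signs of $y$ and all coordinates of absolute value in $[1/4,1/2]$. Subtracting it replaces $|y|$ by at most $\max(|y|-1/4,1/2)$. Thus $O(z+j)$ successes suffice.

In the third phase, we wait for a vector that lies in the translated set. That set is inside $[-1,1]^m$, so each trial succeeds with probability bounded below. This vector and the $O(z+j)$ vectors subtracted to reach it have their sum in $Z$.

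Altogether we need $O(z+jq)$ successes, and every trial has conditional success probability bounded below. Chernoff's bound completes the proof. ■

*Proof of Lemma 3.3.* Condition on the $u_i$ and $(\hat v_i)_{i\in I}$. Given $u_i$, the grid cells of probability less than $N^{-2m-2}$ have total probability $O(N^{-2})$. W.h.p., no $v_i$ with $i\in I$ falls in such a cell. These vectors are then conditionally independent, with densities at most $D=O(N^{2m+2})$.

Write $I=\{i_1,\dots,i_M\}$. Fix a constant $\omega\ge1$, and set $\sigma=1/(2^\omega DM)$. For one of the families $\mathcal F$, let
$$U=\bigcup_{F\in\mathcal F}\big(v(F)+[0,\delta]^m\big).$$
We show that
$$\mathrm P(\operatorname{vol}U<\sigma)\le e\,\big(\sigma/(\delta^m|\mathcal F|)\big)^{\omega}. \tag{A.1}$$

Arrange $\mathcal F$ as the leaves of a tree. A node at height $j$ is a class of sets that agree on $\{i_{j+1},\dots,i_M\}$. Attach to it the union, over the class, of the cubes $v(F\cap\{i_1,\dots,i_j\})+[0,\delta]^m$. If the node has two children, its set has the form $U_0\cup(U_1+v_{i_j})$, where $U_0$ and $U_1$ depend only on the earlier vectors.

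When both $U_0$ and $U_1$ have volume less than $\sigma$, give the node the label
$$Q=\frac{\operatorname{vol}(U_0\cup(U_1+v_{i_j}))}{\operatorname{vol}U_0+\operatorname{vol}U_1}\in[1/2,1].$$
Give all other nodes the label $1$. Given the earlier vectors, the expected overlap is at most $D\operatorname{vol}U_0\operatorname{vol}U_1$. The conditional mean of $1-Q$ is thus at most $D\sigma/2$. Since $Q^{-\omega}\le1+2^{\omega+1}(1-Q)$, the conditional mean of $Q^{-\omega}$ is at most $1+1/M$.

Let $\Pi_F$ be the product of the labels above the leaf $F$. It follows that $\mathrm E\,\Pi_F^{-\omega}\le e$. If $\operatorname{vol}U<\sigma$, the set of every node has volume less than $\sigma$, and so
$$\operatorname{vol}U=\delta^m\sum_{F\in\mathcal F}\Pi_F.$$
By Jensen's inequality, the average of the $\Pi_F$ also has a moment of order $-\omega$ at most $e$. Markov's inequality gives (A.1).

We have $\delta^m|\mathcal F|\ge e^{cN-o(N)}$. For $\omega$ large, (A.1) therefore shows that, w.h.p., $\operatorname{vol}U\ge\sigma$ for all the families at once.

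Condition further on $\xi$ and $(v_i)_{i\in I}$. Apply Lemma 3.2 to the reservoir $I'$, with
$$Z=A\xi-U,\qquad z=3N^{2/3},\qquad j=3m+4.$$
Its hypothesis holds because $(z^m/\sigma)^{1/j}=O(N)$ and $|I'|\ge N^{1.1}/2$. The failure probability is at most $\exp(-N^{1.1}/(2C_0))$ for each family, so a union bound applies. Finally, $v(J)\in Z$ means that $s(F\cup J)\in[0,\delta]^m$ for some $F\in\mathcal F$. Since $u(J)=O(N^{2/3+0.1})$, the bound on $G$ follows. ■

## References

[1] R. Beier and B. Vöcking, "Random Knapsack in Expected Polynomial Time," *Journal of Computer and System Sciences*, **69** (2004) 306–329.

[2] S. Borst, D. Dadush, and D. Mikulincer, "Integrality Gaps for Random Integer Programs via Discrepancy," in *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2023); arXiv:2203.11863.

[3] R. Cerf, "The Dynamics of Mutation-Selection Algorithms with Large Population Sizes," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **32** (1996) 455–508.

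[4] R. Cerf, "Asymptotic Convergence of Genetic Algorithms," *Advances in Applied Probability*, **30** (1998) 521–550.

[5] S. S. Dey, Y. Dubey, and M. Molinaro, "Branch-and-Bound Solves Random Binary IPs in Polytime," in *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms* (2021).

[6] M. E. Dyer and A. M. Frieze, "Probabilistic Analysis of the Multidimensional Knapsack Problem," *Mathematics of Operations Research*, **14** (1989) 162–176.

[7] P. Erdős and J. Lehner, "The Distribution of the Number of Summands in the Partitions of a Positive Integer," *Duke Mathematical Journal*, **8** (1941) 335–345.

[8] O. François, "Convergence in Simulated Evolution Algorithms," *Complex Systems*, **10** (1996) 311–319.

[9] O. François, "An Evolutionary Strategy for Global Minimization and Its Markov Chain Analysis," *IEEE Transactions on Evolutionary Computation*, **2** (1998) 77–90.

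[10] O. François, "Global Optimization with Exploration/Selection Algorithms and Simulated Annealing," *Annals of Applied Probability*, **12** (2002) 248–271.

[11] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer-Verlag, New York, 1984).

[12] A. V. Goldberg and A. Marchetti-Spaccamela, "On Finding the Exact Solution of a Zero-One Knapsack Problem," in *Proceedings of the 16th ACM Symposium on Theory of Computing* (1984) 359–368.

[13] V. S. Grinberg and S. V. Sevast'yanov, "Value of the Steinitz Constant," *Functional Analysis and Its Applications*, **14** (1980) 125–126.

[14] G. S. Lueker, "On the Average Difference between the Solutions to Linear and Integer Knapsack Problems," in *Applied Probability–Computer Science: The Interface*, volume 1 (Birkhäuser, Boston, 1982).

[15] G. S. Lueker, "Exponentially Small Bounds on the Expected Optimum of the Partition and Subset Sum Problems," *Random Structures and Algorithms*, **12** (1998) 51–62.

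[16] M. Meanti, A. H. G. Rinnooy Kan, L. Stougie, and C. Vercellis, "A Probabilistic Analysis of the Multiknapsack Value Function," *Mathematical Programming*, **46** (1990) 237–247.

[17] A. Nikfarjam, A. V. Do, and F. Neumann, "Analysis of Quality Diversity Algorithms for the Knapsack Problem," in *Parallel Problem Solving from Nature XVII* (2022); arXiv:2207.14037.
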